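# Clipping After the Prox: High-Probability Convergence for Composite and Distributed Problems without Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Under heavy-tailed noise, high-probability guarantees usually rely on gradient clipping. In composite and distributed problems, clipping moves the fixed points of the method. Gorbunov et al. (2024) repair this with shifts that learn the gradients at the solution. We ask whether these gradients have to be learned at all, and show that they do not: one can take an unclipped proximal step and clip the resulting displacement. Our methods see only the outputs of stochastic proximal steps, from which the optimal shifts cannot even be identified. They cover quasi-strongly convex minimization, accelerated convex minimization and monotone variational inequalities. Their complexities show linear speed-up and do not depend on the gradients at the solution, and the only logarithm in the noise terms is that of the failure probability $\beta$. We also prove that the order of the two operations matters. On a class of quadratic problems, clipping before the prox needs polynomially many iterations in $1/\beta$ for every schedule of clipping levels, whereas clipping after it needs $O(\ln^2(1/\beta))$.

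## 1 Introduction

High-probability analysis describes what happens in a single run of a stochastic method. When the noise is heavy-tailed, the standard way to obtain such guarantees is to replace the stochastic gradient $g$ by $\mathrm{clip}(g,\lambda)=\min\{1,\lambda/\|g\|\}g$ (Gorbunov et al., 2020; Sadiev et al., 2023). This works because the gradient vanishes at the solution, so that large vectors near the solution are outliers.

With a regularizer, a constraint or heterogeneous workers, the gradients need not vanish at the solution. Gorbunov et al. (2024) therefore clip $g-h$, where the shift $h$ is trained to approach $\nabla f(x^*)$. This requires an extra vector on every worker and an extra stepsize. It also brings the size of the gradients at the solution into the complexity.

In this work, we clip the displacement produced by the proximal step instead. This clearly preserves the fixed points. It is less clear that it handles noise, because the clipped vector is now a nonlinear function of the noise, and its mean need be neither small nor correct. We show that it does, and that shifts can be dispensed with.

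### 1.1 Setup

**Notation.** We write $B_R(x)$ for the closed Euclidean ball. The constants hidden in $O(\cdot)$ depend only on the moment order $\alpha$, and $\alpha'=\alpha/(\alpha-1)$. For a failure probability $\beta\in(0,1)$, we put $\Lambda=\ln(8/\beta)\ge2$.

**Considered problems.** We study
$$\min_{x\in\mathbb R^d}\ \Phi(x)=f(x)+\Psi(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
where $\Psi$ is proper, closed and convex. Let $F_i=\nabla f_i$ and $F=\frac1n\sum_iF_i$. We fix a solution $x^*$, so that $-F(x^*)\in\partial\Psi(x^*)$, and a bound $R\ge\|x^0-x^*\|$. Let $\zeta_*$ be an upper bound on $(\frac1n\sum_i\|F_i(x^*)\|^2)^{1/2}$. All assumptions concern only points of $Q=B_{4R}(x^*)$.

**Bounded central $\alpha$-th moment.** The following holds throughout.

**Assumption 1.** Given $x$, worker $i$ returns $F_{\xi_i}(x)$, with samples independent across workers and calls. For some $\sigma>0$ and $\alpha\in(1,2]$, we have $\mathbb EF_{\xi_i}(x)=F_i(x)$ and $\mathbb E\|F_{\xi_i}(x)-F_i(x)\|^\alpha\le\sigma^\alpha$.

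We put $\bar\sigma=4\sigma n^{-1/\alpha'}$.

**Assumptions on $F$.** Each result uses some of the following conditions. None of them restricts the individual $F_i$.

**Assumption 2** (Lipschitzness). $\|F(x)-F(y)\|\le L\|x-y\|$.

**Assumption 3** (star-cocoercivity). $\|F(x)-F(x^*)\|^2\le L\langle F(x)-F(x^*),x-x^*\rangle$.

**Assumption 4** (quasi-strong monotonicity). $\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2$ with $\mu>0$.

**Assumption 5** (monotonicity). $\langle F(x)-F(y),x-y\rangle\ge0$. For (1), this is convexity of $f$.

The smooth quasi-strongly convex problems of Gorbunov et al. (2024) satisfy Assumptions 3 and 4, up to factors of two in $L$ and $\mu$ (see their Lemma D.1).

**Proximal steps.** Our methods access the problem only through
$$\mathsf P_\gamma(z;x)=\mathrm{prox}_{\gamma\Psi}\big(z-\gamma g(x)\big),\qquad g(x)=\frac1n\sum_{i=1}^nF_{\xi_i}(x).\tag{2}$$
One *call* of (2) uses one sample per worker and one prox. For any vectors $c_i$, replacing $F_{\xi_i}$ by $F_{\xi_i}-c_i$ and $\Psi$ by $\Psi+\langle\frac1n\sum_ic_i,\cdot\rangle$ leaves (2) unchanged. The optimal shifts $F_i(x^*)$ therefore cannot be recovered from such calls.

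### 1.2 Our Contributions

**Table 1.** Samples per worker needed for accuracy $\varepsilon$ with probability $1-\beta$. Here $J=\lceil\log_4(R^2/\varepsilon)\rceil$, $\tilde\Lambda=\ln(8J/\beta)$, and $V=R^2+\tilde\Theta(\gamma^2\zeta_*^2/n)$ for stepsize $\gamma$.

| Setup, metric | Gorbunov et al. (2024), logarithms omitted | This work, logarithms shown |
|---|---|---|
| As. 3, 4; squared distance | $\frac L\mu+\frac{\zeta_*}{\sqrt n\mu R}+\frac1n\big(\frac\sigma{\mu\sqrt\varepsilon}\big)^{\alpha'}$ | $J\big(\frac L\mu+\tilde\Lambda^2\big)+\frac\Lambda n\big(\frac\sigma{\mu\sqrt\varepsilon}\big)^{\alpha'}$ |
| As. 2, 5; objective error | $\sqrt{\frac{LR^2}\varepsilon}+\sqrt{\frac{R\zeta_*}{\sqrt n\varepsilon}}+\frac1n\big(\frac{\sigma R}\varepsilon\big)^{\alpha'}$ | $\Lambda\sqrt{\frac{LR^2}\varepsilon}+\Lambda^2+\frac\Lambda n\big(\frac{\sigma R}\varepsilon\big)^{\alpha'}$ |
| As. 2, 5; gap (Section 4) | $\frac{LV}\varepsilon+\frac1n\big(\frac{\sigma\sqrt V}\varepsilon\big)^{\alpha'}$ | $\Lambda\frac{LR^2}\varepsilon+\Lambda^2+\frac\Lambda n\big(\frac{\sigma R}\varepsilon\big)^{\alpha'}$ |

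- **Methods without shifts.** We obtain the bounds in Table 1 from proximal steps alone. Neither the parameters nor the rates involve $\zeta_*$, and the radius of $Q$ does not grow with $n$.
- **Objective values from proximal steps.** When $\Psi$ is steep, a point close to an $\varepsilon$-solution can have an arbitrarily large objective value. We repair such a point with $O(\Lambda)$ calls, without seeing a gradient or a value of $\Psi$.
- **Separation of the two orders.** Without shifts, clipping before the prox can be exponentially slower than clipping after it.

### 1.3 Closely Related Work

**High-probability bounds for unconstrained problems.** Sadiev et al. (2023) treat minimization and variational inequalities under Assumption 1. Their rare-outlier example against plain SGD is the model for our lower bound. Nguyen et al. (2023) remove logarithms of the horizon with Ville's inequality, which we use in the same way. Rudomanov et al. (2026) show that $\Lambda(\sigma R/\varepsilon)^{\alpha'}$ samples are necessary, up to a constant, for smooth convex minimization. Our noise term for this class is therefore optimal.

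**High-probability bounds for composite problems.** Nazin et al. (2019) and Nguyen et al. (2023) use a robust preliminary estimate of the gradient, and the accelerated result of the latter requires $\nabla f(x^*)=0$. Liu (2026) and Zhang et al. (2026) obtain refined noise terms for nonsmooth problems, with bounds that depend on the Lipschitz constant of $f$. Clipping of differences is also used by Khirirat et al. (2023), Islamov et al. (2025) and Diakonikolas (2026).

Davis et al. (2021) combine proximal subproblems with the selection rule of Nemirovski and Yudin (1983). Our finishing procedure follows this idea. Their composite version estimates gradients and evaluates $\Psi$, which ours does not.

**Bounding the update.** Model updates are clipped in private federated learning (McMahan et al., 2018), and Koloskova et al. (2023) analyze clipped and unclipped iterations separately. The damping of the weights in our accelerated method is borrowed from Carmon et al. (2022), who use it for Monteiro–Svaiter acceleration. We know of no earlier analysis of clipped proximal steps that gives the guarantees above.

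## 2 Main Results

**Clipping before the prox.** Consider first
$$x^{k+1}=\mathrm{prox}_{\gamma_k\Psi}\big(x^k-\gamma_k\,\mathrm{clip}(g(x^k),\lambda_k)\big),\qquad\hat x=\sum_{t=0}^K\pi_tx^t.\tag{3}$$
Gorbunov et al. (2024) explain why existing analyses fail for this iteration. The next theorem shows that the failure belongs to the method.

**Theorem 2.1.** Let $n=d=1$ and $K\ge1$. Fix deterministic $\gamma_k\in(0,1/\mu]$, $\lambda_k\in(0,\infty]$, and weights $\pi_t\ge0$ summing to one. Suppose that $\mathbb P\{|\hat x-x^*|^2\le\varepsilon\}\ge1-\beta$ on every problem satisfying Assumption 1 with $f''\equiv\mu$, $|f'(x^*)|\le\zeta_*$ and $|x^0-x^*|\le2\sqrt\varepsilon$. Then
$$K\ge\min\left\{\frac{\zeta_*}{4\mu\sqrt\varepsilon},\ \frac{\sigma}{4\mu\sqrt\varepsilon\,(4\beta)^{1/\alpha}},\ \frac1{8\beta}\right\}.$$

*Sketch of the proof.* Only unclipped iterations help the method forget its starting point. One of them must have influence at least $1/(2K)$ on the output, and an outlier that cancels the gradient there is not clipped. The full proof is in Appendix B.

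**Clipping after the prox.** The method Clipped-Prox-SGD starts at $z^0=x^0$ and iterates
$$T^k=\mathsf P_\gamma(z^k;z^k),\qquad z^{k+1}=z^k+\mathrm{clip}(T^k-z^k,r).$$
Equivalently, with $D_k=\|T^k-z^k\|$ and $r/0=\infty$,
$$w_k=\min\{1,r/D_k\},\qquad z^{k+1}=z^k+w_k(T^k-z^k).\tag{4}$$
For a run of $K$ iterations, all our methods use
$$r=\frac R{512\Lambda},\qquad K\ge\frac{20R^2}{r^2},\qquad\gamma_\sigma=\frac r{\bar\sigma}\Big(\frac\Lambda K\Big)^{1/\alpha},\qquad\rho=\frac{R\Lambda}K.\tag{5}$$

**Theorem 2.2** (Convergence of Clipped-Prox-SGD). Let Assumptions 1, 3 and 4 hold, and let $\varepsilon<R^2$ and $J=\lceil\log_4(R^2/\varepsilon)\rceil$. Run $J$ consecutive stages. In stage $j$, replace $R$ by $R_j=2^{1-j}R$ and $\beta$ by $\beta_j=\beta/(2(J-j+1)^2)$, and take
$$K=\left\lceil\max\left\{\frac{144L}\mu,\ \frac{20R^2}{r^2},\ \Lambda\Big(\frac{18432\,\bar\sigma}{\mu R}\Big)^{\alpha'}\right\}\right\rceil,\qquad\gamma=\frac{36}{\mu K}.$$
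With probability at least $1-\beta$, the last iterate $z$ satisfies $\|z-x^*\|^2\le\varepsilon$. The total number of calls is
$$O\left(J\Big(\frac L\mu+\ln^2\frac{8J}\beta\Big)+\frac\Lambda n\Big(\frac\sigma{\mu\sqrt\varepsilon}\Big)^{\alpha'}\right).$$

*Sketch of the proof.* Within a stage, the noise changes the squared distance by at most $R^2/8$ in the upward direction over any time interval, and most iterations are unclipped. Hence each stage halves the distance bound. The full proof is in Appendix C.

For $\sigma=\mu\sqrt\varepsilon$ and large $\zeta_*$, method (3) needs $\Omega(\beta^{-1/\alpha})$ iterations on the class in Theorem 2.1. Clipped-Prox-SGD needs $O(\Lambda^2)$ on the same class.

**From distances to objective values.** An outlier moves our iterates by at most $r$, but this need not be harmless for $\Phi$. If $f(x)=\zeta_*x$ and $\Psi$ is the indicator of $[0,\infty)$, such a move can cost $\zeta_*r$. The following procedure, run once at the end, removes this effect.

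Let $M_j=16^{(5/4)^j}$ and $s_j=M_j^{-4}$, and let $N\ge0$ be the first index with $M_N\ge e^\Lambda$. Put $m_j=\lceil4(\Lambda+j)/\ln M_j\rceil$ for $j<N$, and $m_N=1$. The procedure $\mathrm{Finish}(\bar x,\tau)$ sets $c_{-1}=\bar x$ and does the following for $j=0,\dots,N$.

1. Draw $m_j$ independent copies of $\mathsf P_{s_j\tau}\big(s_j\bar x+(1-s_j)c_{j-1};\,\bar x\big)$.
2. Among the balls that are centered at a copy and contain more than half of the copies, take a smallest one. Let $c_j$ be its center.

The output is $\hat x=c_N$.

**Theorem 2.3.** Let Assumption 1 hold, $\bar x\in Q$ and $\tau>0$. The procedure makes $O(\Lambda)$ calls. With probability at least $1-\beta/2$, for all $u\in\mathbb R^d$,
$$\langle F(\bar x),\hat x-u\rangle+\Psi(\hat x)-\Psi(u)+\frac{\|\hat x-\bar x\|^2}{2\tau}\le\frac{2^{15}\|u-\bar x\|^2}\tau+\tau\bar\sigma^2,\tag{6}$$
and
$$\|\hat x-x^*\|\le\|\bar x-x^*\|+\frac\tau2\big(\|F(\bar x)-F(x^*)\|+\bar\sigma\big).\tag{7}$$

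*Sketch of the proof.* A single proximal step is accurate in value once its stepsize is polynomially small in $\beta$. The stepsizes can decrease doubly exponentially with summable losses, while the sample sizes decrease geometrically. The full proof is in Appendix D.

**Acceleration.** In the Stochastic Similar Triangles Method (see Gorbunov et al., 2020), we apply the clipping factor to the weights as well as to the step. Clipped-Prox-SSTM starts from $y^0=z^0=x^0$ and $A_0=\gamma$, and computes
$$a_k=\sqrt{\gamma A_k},\qquad x^k=\frac{A_ky^k+a_kz^k}{A_k+a_k},\qquad T^k=\mathsf P_{a_k}(z^k;x^k).$$
It then applies (4) with $D_k=\|T^k-z^k\|$ and sets
$$A_{k+1}=A_k+w_ka_k,\qquad y^{k+1}=\frac{A_ky^k+w_ka_kT^k}{A_{k+1}}.$$

**Theorem 2.4** (Convergence of Clipped-Prox-SSTM). Let Assumptions 1, 2 and 5 hold for problem (1). Take (5) and
$$\delta=\frac r{30R},\qquad\gamma=\min\Big\{\frac{\delta^2}L,\frac{\gamma_\sigma}K\Big\},\qquad\frac1\tau=L+\frac{\bar\sigma}\rho.$$
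With probability at least $1-\beta$, the point $\hat x=\mathrm{Finish}(y^K,\tau)$ satisfies
$$\Phi(\hat x)-\Phi(x^*)=O\left(\frac{LR^2\Lambda^2}{K^2}+\sigma R\Big(\frac\Lambda{nK}\Big)^{1/\alpha'}\right).$$
If $f$ is also $\mu$-strongly convex on $Q$ and $\varepsilon\le\mu R^2$, put $J=1+\lceil\log_4(\mu R^2/\varepsilon)\rceil$ and $\tilde\Lambda=\ln(8J/\beta)$. Then a restarted version reaches objective error $\varepsilon$ with probability at least $1-\beta$ in
$$O\left(J\tilde\Lambda\Big(\sqrt{L/\mu}+\tilde\Lambda\Big)+\frac\Lambda n\Big(\frac\sigma{\sqrt{\mu\varepsilon}}\Big)^{\alpha'}\right)\ \text{calls}.$$

*Sketch of the proof.* The potential contains the Bregman divergence of $f$ but not $\Psi$, so an outlier changes it only slightly. Removing the outliers from the average $y^K$ gives a nearby point at which $\Psi$ is controlled, and Theorem 2.3 applies. The full proof is in Appendix E.

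The restarted method of Gorbunov et al. (2024) initializes its shifts with exact gradients. Ours needs no exact gradients.

**Remark 2.5** (Limitations). Our bounds contain an additive $\Lambda^2$, and we do not claim that the logarithms in the deterministic terms are optimal. The factor $\Lambda$ in the accelerated term is avoided by Gorbunov et al. (2024) for large $n$, and by Rudomanov et al. (2026) for $\Psi\equiv0$ and inverse-polynomial $\beta$. Also, our workers send unclipped vectors, so the methods do not bound individual messages, as local privacy would require.

## 3 On the Structure of the Proofs

All convergence proofs use the following decomposition. Let $\omega_k$ be the stepsize times the noise $g-F$ in the call that produces $T^k$. The extragradient method of Section 4 makes one more call per iteration, and $\omega'_k$ is the same quantity for that call. For the other methods, $\omega'_k=0$. For a query point outside $Q$, we define the noise to be zero. Put
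$$\theta_k=\mathrm{clip}(\omega_k/r,1),\qquad q_k=\min\big\{1,(\|\omega_k\|^2+\|\omega_k'\|^2)/r^2\big\}.$$
Iteration $k$ is *regular* if $q_k<1$, and an *outlier* otherwise. The method cannot tell which is the case.

At an outlier, we rely on the fact that $z^k$ moves by at most $r$. At a regular iteration, we multiply the usual descent inequality by $w_k$. This factor is correlated with the noise, so we compare it with the factor $\bar w_k=\min\{1,r/\bar D_k\}$ that the same iteration would produce without noise. Since the prox is nonexpansive, $|w_k-\bar w_k|\le2\sqrt{q_k}$, and the correlation costs only a second-order term. In both cases the error at a comparison point $u$ is at most
$$e_k(u)=-2r\bar w_k\langle\theta_k,z^k-u\rangle+\big(4r\|z^k-u\|+2rR\big)q_k.\tag{8}$$
Thus the noise enters the analysis clipped around its true mean, although the method never estimates this mean.

Unlike analyses of gradient clipping that keep the true gradient below the clipping level, we do not need the noiseless step to be shorter than $r$. Instead, every clipped regular iteration contributes a decrease of order $r^2$, so there are only $O(\Lambda^2)$ of them.

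## 4 Extensions for Variational Inequalities

We now allow general operators $F_i$ and seek $x^*$ with $-F(x^*)\in\partial\Psi(x^*)$. Theorems 2.2 and 2.3 hold unchanged, since their proofs do not use that $F$ is a gradient. For Lipschitz operators we use Clipped-Prox-SEG, which applies (4) with
$$y^k=\mathsf P_\gamma(z^k;z^k),\qquad T^k=\mathsf P_\gamma(z^k;y^k),\qquad D_k=\max\{\|y^k-z^k\|,\|T^k-z^k\|\}.$$
Let $\mathrm{Gap}_R(x)=\sup_{u\in B_R(x^*)}\{\langle F(u),x-u\rangle+\Psi(x)-\Psi(u)\}$.

**Theorem 4.1** (Convergence of Clipped-Prox-SEG). Let Assumptions 1 and 2 hold.

**Case 1.** Under Assumption 4, the schedule and the conclusions of Theorem 2.2 apply to Clipped-Prox-SEG.

**Case 2.** Under Assumption 5, take (5), $\gamma=\min\{1/(4L),\gamma_\sigma\}$ and $\tau=\rho/(\bar\sigma+LR)$. Let $\bar x=\sum_{k<K}w_ky^k/\sum_{k<K}w_k$ and $\hat x=\mathrm{Finish}(\bar x,\tau)$. With probability at least $1-\beta$,
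$$\mathrm{Gap}_R(\hat x)=O\left(\frac{LR^2\Lambda}K+\sigma R\Big(\frac\Lambda{nK}\Big)^{1/\alpha'}\right).$$

The proof is in Appendix C.

## Appendix A. Auxiliary and Technical Results

**Proximal operator.** We use nonexpansiveness, the identity $x^*=\mathrm{prox}_{\gamma\Psi}(x^*-\gamma F(x^*))$, and the standard three-point inequality: if $T=\mathrm{prox}_{\gamma\Psi}(z-v)$, then for all $u$,
$$2\gamma(\Psi(T)-\Psi(u))+2\langle v,T-u\rangle\le\|z-u\|^2-\|T-u\|^2-\|T-z\|^2.\tag{9}$$

**Averaging over workers.** Dimension-free bounds of the following kind are known (Kornilov et al., 2023).

**Lemma A.1.** For $x\in Q$, we have $\mathbb E\|g(x)-F(x)\|^\alpha\le\bar\sigma^\alpha/2$.

*Proof.* For independent centered real random variables, $\mathbb E|\sum_iX_i|^\alpha\le2\sum_i\mathbb E|X_i|^\alpha$ (von Bahr and Esseen, 1965). Apply this to $X_i=\langle Z,F_{\xi_i}(x)-F_i(x)\rangle$, conditionally on an independent standard Gaussian vector $Z$. Since $\mathbb E|\langle Z,v\rangle|^\alpha$ is a fixed multiple of $\|v\|^\alpha$, averaging over $Z$ gives $\mathbb E\|g(x)-F(x)\|^\alpha\le2\sigma^\alpha n^{1-\alpha}\le\bar\sigma^\alpha/2$. ∎

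**Concentration.** Let $v_k=(z^k-x^*)/(2R)$ if $z^k\in B_{2R}(x^*)$, and $v_k=0$ otherwise.

**Lemma A.2.** Suppose that all stepsizes are at most $\gamma_\sigma$. There is an event $E$ of probability at least $1-\beta/2$ on which
$$\sum_{k<K}q_k\le3\Lambda,\qquad\max_{t\le K}\Big|\sum_{k<t}\bar w_k\langle\theta_k,v_k\rangle\Big|\le3\Lambda,\qquad\Big\|\sum_{k<K}\bar w_k\theta_k\Big\|\le5\Lambda.$$

*Proof.* Let $\mathbb E_k$ denote conditioning on the history before iteration $k$. This history determines $\bar w_k$, $v_k$ and the stepsize. By Lemma A.1, both $\mathbb E_k\|\omega_k/r\|^\alpha$ and $\mathbb E_k\|\omega'_k/r\|^\alpha$ are at most $\Lambda/(2K)$.

Since $\min\{1,s^2\}\le s^\alpha$ for $s\ge0$, we get $\mathbb E_k\|\theta_k\|^2\le\mathbb E_kq_k\le\Lambda/K$. Since $\mathbb E_k\omega_k=0$ and $\|\theta_k-\omega_k/r\|\le\|\omega_k/r\|^\alpha$, we also get $\|\mathbb E_k\theta_k\|\le\Lambda/K$.

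Put $S_k=\sum_{l<k}\bar w_l\theta_l$ and $U_k=(1+\|S_k\|^2)^{1/2}$. Let $X_k$ be any of the four sequences
$$q_k,\qquad\pm\bar w_k\langle\theta_k,v_k\rangle,\qquad\bar w_k\langle\theta_k,S_k/U_k\rangle.$$
Then $|X_k|\le1$, so $\mathbb E_ke^{X_k}\le1+\mathbb E_k(X_k+X_k^2)\le e^{2\Lambda/K}$. Apply Ville's inequality to the supermartingale $\exp(\sum_{k<t}X_k-2\Lambda t/K)$. Except with probability $e^{-\Lambda}=\beta/8$, we have $\sum_{k<t}X_k\le3\Lambda$ for all $t\le K$.

Let $E$ be the intersection of these four events. The first two claims follow. For the third, concavity of the square root gives $U_{k+1}\le U_k+\bar w_k\langle\theta_k,S_k/U_k\rangle+q_k/2$. Hence $U_K\le1+4.5\Lambda\le5\Lambda$. ∎

**Effect of clipping the step.** We write $\sum_{\rm reg}$ for a sum over regular iterations.

**Lemma A.3.** Assume (5).

(a) If iteration $k$ is regular and $|D_k-\bar D_k|\le2r\sqrt{q_k}$, then $w_k(-2\langle\omega_k,z^k-u\rangle+12r^2q_k)\le e_k(u)$.

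(b) If iteration $k$ is an outlier, then $\|z^{k+1}-u\|^2-\|z^k-u\|^2+rR\le e_k(u)$.

(c) On $E$, suppose that $z^k\in B_{2R}(x^*)$ for all $k<t$. Then $\sum_{k=s}^{t-1}e_k(x^*)\le R^2/8$ for every $s\le t$. If $t=K$, then also $\sum_{k<K}e_k(u)\le R^2/8$ for every $u\in B_R(x^*)$.

(d) On $E$, there are at most $3\Lambda$ outliers. If moreover $\sum_{\rm reg}w_kD_k^2\le9R^2$, then more than $K/2$ iterations are regular and have $w_k=1$.

*Proof.* (a) The map $D\mapsto\min\{1,r/D\}$ is $(1/r)$-Lipschitz, so $|w_k-\bar w_k|\le2\sqrt{q_k}$. We have $\omega_k=r\theta_k$ and $\|\omega_k\|\le r\sqrt{q_k}$. Replacing $w_k$ by $\bar w_k$ in the inner product therefore costs at most $4rq_k\|z^k-u\|$. Finally, $12r^2\le2rR$.

(b) The left side is at most $2r\|z^k-u\|+r^2+rR$. Since $q_k=1$, the right side is at least $2r\|z^k-u\|+2rR$.

(c) By (8) and Lemma A.2, the first sum is at most $4rR\cdot6\Lambda+10rR\cdot3\Lambda=54rR\Lambda$. For the second, write $z^k-u=2Rv_k+(x^*-u)$. This gives the bound $4rR\cdot3\Lambda+2rR\cdot5\Lambda+14rR\cdot3\Lambda=64rR\Lambda=R^2/8$.

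(d) Each outlier has $q_k=1$, which gives the first claim. If $w_k<1$, then $w_kD_k^2=rD_k>r^2$. So the number of iterations that are outliers or are clipped is at most $3\Lambda+9R^2/r^2<K/2$. ∎

We will also use the identity
$$\frac{R^2}{\gamma_\sigma K}=512\,\bar\sigma R\Big(\frac\Lambda K\Big)^{1/\alpha'}=2048\,\sigma R\Big(\frac\Lambda{nK}\Big)^{1/\alpha'}.\tag{10}$$
Since $\Lambda\le K$, this quantity is at least $\bar\sigma\rho$.

## Appendix B. Missing Proof for Clipping Before the Prox

*Proof of Theorem 2.1.* Let $G=\min\{\zeta_*,\sigma(4\beta)^{-1/\alpha}\}$. We may assume $K\le1/(8\beta)$ and $G\ge4\mu\sqrt\varepsilon$, since otherwise the claim is immediate.

**Instances.** Take $x^0=0$ and
$$f(x)=Gx+\frac\mu2(x-b)^2,\qquad\Psi(x)=-Gx,\qquad b=\pm2\sqrt\varepsilon.$$
Then $x^*=b$ and $f'(x^*)=G$. Let the additive noise $\xi^k$ equal $G$ and $-G$ with probability $2\beta$ each, and $0$ otherwise. Assumption 1 holds. The error $\Delta^k=x^k-b$ satisfies
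$$\Delta^{k+1}=\Gamma_k(\Delta^k,\xi^k),\qquad\Gamma_k(\Delta,\xi)=\Delta+\gamma_k\big(G-\mathrm{clip}(G+\mu\Delta+\xi,\lambda_k)\big).$$

The all-zero noise sequence has probability at least $1/2>\beta$. Each sequence with one entry $-G$ and all others zero has probability $2\beta(1-4\beta)^{K-1}>\beta$. The output must therefore be within $\sqrt\varepsilon$ of $b$ on each of these sequences.

**A reference trajectory.** Let $\bar\Delta^k$ be the noiseless trajectory from $-2\sqrt\varepsilon$. If $\Delta\ge-2\sqrt\varepsilon$, then $G+\mu\Delta\ge G/2$, and so $\Gamma_k(\Delta,0)\ge(1-\gamma_k\mu)\Delta\ge-2\sqrt\varepsilon$. Hence $\mu\bar\Delta^k\ge-G/2$ for all $k$.

Put $s_k=\gamma_k\mu$ if $G+\mu\bar\Delta^k\le\lambda_k$, and $s_k=0$ otherwise. For every $\Delta\ge\bar\Delta^k$,
$$\Gamma_k(\Delta,0)-\bar\Delta^{k+1}\ge(1-s_k)(\Delta-\bar\Delta^k)\ge0.\tag{11}$$
In the first case this holds because clipping is 1-Lipschitz. In the second, both gradients are clipped to $\lambda_k$.

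**Forgetting the start.** The noiseless trajectory of the other instance starts $4\sqrt\varepsilon$ above $\bar\Delta^0$, and the two output errors differ by at most $2\sqrt\varepsilon$. By (11), $\sum_t\pi_t\prod_{j<t}(1-s_j)\le1/2$. Define
$$I_k=s_k\sum_{t>k}\pi_t\prod_{k<j<t}(1-s_j).$$
Telescoping gives $\sum_{k<K}I_k=1-\sum_t\pi_t\prod_{j<t}(1-s_j)\ge1/2$. Choose $k$ with $I_k\ge1/(2K)$.

**One outlier.** In the reference trajectory, change $\xi^k$ to $-G$. Since $s_k>0$, we have $|\mu\bar\Delta^k|\le G+\mu\bar\Delta^k\le\lambda_k$. Neither gradient is clipped, so the next iterate increases by $s_kG/\mu$. By (11), the output increases by at least $I_kG/\mu$. Both outputs are within $\sqrt\varepsilon$ of $b$, so $G/(2\mu K)\le2\sqrt\varepsilon$. ∎

## Appendix C. Missing Proofs for Clipped-Prox-SGD and Clipped-Prox-SEG

**Lemma C.1.** Let $\gamma\le1/(4L)$ and $z^k\in B_{2R}(x^*)$. Consider either of the following settings.

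- Clipped-Prox-SGD under Assumption 3, with $u=x^*$ and $H_k(x^*)=\gamma\langle F(z^k)-F(x^*),z^k-x^*\rangle$.
- Clipped-Prox-SEG under Assumption 2, with any $u\in\mathrm{dom}\,\Psi$ and $H_k(u)=2\gamma\big(\langle F(y^k),y^k-u\rangle+\Psi(y^k)-\Psi(u)\big)+\frac14\|y^k-z^k\|^2$.

Then
$$\|z^{k+1}-u\|^2\le\|z^k-u\|^2-\mathbf 1_{\{k\text{ regular}\}}\,w_k\Big(H_k(u)+\frac{D_k^2}8\Big)+e_k(u).\tag{12}$$
For Clipped-Prox-SEG, we also have $y^k\in B_{3R}(x^*)$ at regular iterations.

*Proof.* Outliers are covered by Lemma A.3(b). Consider a regular iteration and drop the index $k$. We show that $|D-\bar D|\le2r\sqrt q$ and
$$\|T-u\|^2\le\|z-u\|^2-H(u)-\frac{D^2}8-2\langle\omega,z-u\rangle+12r^2q.\tag{13}$$
Convexity of the squared norm and Lemma A.3(a) then give (12).

**Clipped-Prox-SGD.** Nonexpansiveness gives $|D-\bar D|\le\|\omega\|$. Let $\Delta=F(z)-F(x^*)$. By (9) and $-F(x^*)\in\partial\Psi(x^*)$,
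$$\begin{aligned}\|T-x^*\|^2&\le\|z-x^*\|^2-D^2-2\langle\gamma\Delta+\omega,T-x^*\rangle\\&\le\|z-x^*\|^2-\tfrac12D^2-2\langle\gamma\Delta+\omega,z-x^*\rangle+4\gamma^2\|\Delta\|^2+4\|\omega\|^2.\end{aligned}$$
Assumption 3 gives $4\gamma^2\|\Delta\|^2\le\gamma\langle\Delta,z-x^*\rangle$, and (13) follows.

**Clipped-Prox-SEG.** Nonexpansiveness gives $\|y-x^*\|\le\frac54\|z-x^*\|+r\le3R$, and the same holds for the noiseless extrapolation point. So all query points lie in $Q$. The points $y$ and $T$ differ from their noiseless versions by at most $\|\omega'\|$ and $\|\omega\|+\|\omega'\|/4$, respectively. Hence $|D-\bar D|\le2r\sqrt q$.

Put $d_1=\|y-z\|$ and $d_2=\|T-y\|$. Apply (9) to $y$ with comparison point $T$, and to $T$ with comparison point $u$. Adding the two inequalities gives
$$\begin{aligned}\|T-u\|^2\le{}&\|z-u\|^2-2\gamma\big(\langle F(y),y-u\rangle+\Psi(y)-\Psi(u)\big)-d_1^2-d_2^2-2\langle\omega,z-u\rangle\\&+2\gamma Ld_1d_2+2\|\omega'-\omega\|d_2+2\|\omega\|d_1.\end{aligned}$$
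The last three terms are at most $\frac14(d_1^2+d_2^2)$, $\frac14d_2^2+8r^2q$ and $\frac14d_1^2+4r^2q$. Since $D\le d_1+d_2$, we have $\frac12(d_1^2+d_2^2)\ge\frac14d_1^2+\frac18D^2$. This proves (13). ∎

**Bounded iterates.** Let $\gamma\le\min\{1/(4L),\gamma_\sigma\}$. Under Assumption 4 or 5, $H_k(x^*)\ge0$ at regular iterations. On $E$, induction with (12) and Lemma A.3(c) gives $\|z^t-x^*\|^2\le\frac98R^2$ for all $t\le K$, and
$$\sum_{\rm reg}w_k\Big(H_k(x^*)+\frac{D_k^2}8\Big)\le\frac98R^2.\tag{14}$$
By Lemma A.3(d), more than $K/2$ iterations are regular with $w_k=1$.

*Proof of Theorem 2.2 and of Theorem 4.1, Case 1.* Consider one stage. The choice of $K$ ensures $\gamma\le\min\{1/(4L),\gamma_\sigma\}$ and $\gamma\mu\le1/4$. At regular iterations,
$$H_k(x^*)\ge\frac{\gamma\mu}2\|z^k-x^*\|^2.$$
For Clipped-Prox-SGD this follows directly from Assumption 4. For Clipped-Prox-SEG it follows from $H_k(x^*)\ge2\gamma\mu\|y^k-x^*\|^2+\frac14\|y^k-z^k\|^2$.

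Work on $E$. If $\|z^k-x^*\|^2>R^2/8$ for all $k<K$, then the left side of (14) exceeds $\frac K2\cdot\frac{\gamma\mu}2\cdot\frac{R^2}8=\frac98R^2$, a contradiction. So $\|z^s-x^*\|^2\le R^2/8$ for some $s$. Summing (12) from $s$ and using Lemma A.3(c) gives $\|z^K-x^*\|^2\le R^2/4$.

Apply this conditionally at each stage. Since $\sum_j\beta_j\le\beta$, the final squared distance is at most $4^{-J}R^2\le\varepsilon$ with probability at least $1-\beta$.

To count the calls, put $i=J-j+1$. Then $R_j\ge2^{i-1}\sqrt\varepsilon$ and $\ln(8/\beta_j)=\Lambda+\ln(2i^2)$. The noise terms therefore sum to
$$O\Big(\Big(\frac{\bar\sigma}{\mu\sqrt\varepsilon}\Big)^{\alpha'}\sum_{i\ge1}\big(\Lambda+\ln(2i^2)\big)2^{-(i-1)\alpha'}\Big)=O\Big(\frac\Lambda n\Big(\frac\sigma{\mu\sqrt\varepsilon}\Big)^{\alpha'}\Big).$$
The other terms contribute $O(L/\mu+\ln^2(8J/\beta))$ per stage. ∎

*Proof of Theorem 4.1, Case 2.* Work on $E$, and let $x'=\sum_{\rm reg}w_ky^k/\sum_{\rm reg}w_k$. The denominator is at least $K/2$, and $x'\in B_{3R}(x^*)$. Sum (12) for $u\in B_R(x^*)\cap\mathrm{dom}\,\Psi$. Monotonicity, Jensen's inequality and Lemma A.3(c) give
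$$\mathrm{Gap}_R(x')\le\frac{4R^2+R^2/8}{\gamma K}.$$

At an outlier, $w_k\|y^k-x'\|\le r+\|z^k-x'\|\le r+5R$. Hence $\|\bar x-x'\|\le6\Lambda(r+5R)/K\le31\rho$. In particular, $\bar x\in Q$.

Now apply Theorem 2.3 conditionally on the run, and put $t=\|\hat x-\bar x\|$. For $u\in B_R(x^*)$ we have $\|F(u)-F(\bar x)\|\le5LR$. So (6), with comparison point $x'$, gives
$$\langle F(u),\hat x-x'\rangle+\Psi(\hat x)-\Psi(x')\le\frac{2^{15}(31\rho)^2}\tau+\tau\bar\sigma^2-\frac{t^2}{2\tau}+5LR(t+31\rho).$$
Maximizing over $t$ shows that the right side is $O(\rho(\bar\sigma+LR))$. Thus $\mathrm{Gap}_R(\hat x)\le\mathrm{Gap}_R(x')+O(\rho(\bar\sigma+LR))$, and (10) gives the stated bound. The failure probability is at most $\beta/2+\beta/2$. ∎

## Appendix D. Missing Proof for the Finishing Procedure

*Proof of Theorem 2.3.* We have $N=O(\ln\Lambda)$, so
$$\sum_{j\le N}m_j\le N+1+\frac4{\ln16}\sum_{j\ge0}(\Lambda+j)(4/5)^j=O(\Lambda).$$
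Also $M_{j+1}=M_j^{5/4}\ge2M_j$, so $\sum_jM_j^{-1}\le1/8$. Define
$$\phi(x)=\langle F(\bar x),x\rangle+\Psi(x)+\frac{\|x-\bar x\|^2}{2\tau},\qquad\phi_j(x)=\phi(x)+\frac{1-s_j}{2s_j\tau}\|x-c_{j-1}\|^2.$$
The function $\phi_j$ is $1/(s_j\tau)$-strongly convex, and its minimizer $p_j$ is the noiseless version of the step in round $j$. A copy computed with noise $\xi=g(\bar x)-F(\bar x)$ minimizes $\phi_j+\langle\xi,\cdot\rangle$ and lies within $s_j\tau\|\xi\|$ of $p_j$.

**Selection.** Call a copy *good* if $\|\xi\|\le M_j\bar\sigma$. By Markov's inequality, a copy fails to be good with probability at most $1/M_j$. For $j<N$, the probability that at least half of the copies fail is at most
$$2^{m_j}M_j^{-m_j/2}\le M_j^{-m_j/4}\le e^{-\Lambda-j}.$$
The single copy in round $N$ fails with probability at most $e^{-\Lambda}$. Hence, with probability at least $1-3e^{-\Lambda}\ge1-\beta/2$, good copies form a strict majority in every round. We work on this event.

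Put $\epsilon_j=M_js_j\tau\bar\sigma$. The ball of radius $2\epsilon_j$ around a good copy contains all good copies. The selected ball therefore has radius at most $2\epsilon_j$, and it contains a good copy. Thus
$$\|c_j-p_j\|\le3\epsilon_j=3M_j^{-3}\tau\bar\sigma.\tag{15}$$

**Values.** Since $c_{-1}=\bar x$ and $1/(2s_0)=2^{15}$, for every $u$,
$$\phi_0(p_0)\le\phi_0(u)=\langle F(\bar x),u\rangle+\Psi(u)+\frac{2^{15}\|u-\bar x\|^2}\tau.$$
By (15), $\phi\le\phi_j$ and $s_{j+1}=M_j^{-5}$,
$$\phi_{j+1}(p_{j+1})\le\phi_{j+1}(p_j)\le\phi_j(p_j)+\frac{\|p_j-c_j\|^2}{2s_{j+1}\tau}\le\phi_j(p_j)+\frac{9\tau\bar\sigma^2}{2M_j}.$$
In the last round, strong convexity of $\phi_N+\langle\xi,\cdot\rangle$ gives
$$\phi(c_N)\le\phi_N(c_N)\le\phi_N(p_N)+\langle\xi,p_N-c_N\rangle-\frac{\|p_N-c_N\|^2}{2s_N\tau}\le\phi_N(p_N)+\frac{\tau\bar\sigma^2}{2M_N^2}.$$
The losses sum to at most $(\frac9{16}+\frac1{512})\tau\bar\sigma^2$, which proves (6).

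**Distance.** By nonexpansiveness and (15),
$$\|c_j-x^*\|\le\max\{\|\bar x-x^*\|,\|c_{j-1}-x^*\|\}+s_j\tau\|F(\bar x)-F(x^*)\|+3M_j^{-3}\tau\bar\sigma.$$
Since $\sum_js_j\le\sum_j3M_j^{-3}\le1/2$, iterating proves (7). ∎

## Appendix E. Missing Proof for Clipped-Prox-SSTM

*Proof of Theorem 2.4.* Define
$$h(x)=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle,\qquad\psi(x)=\Psi(x)-\Psi(x^*)+\langle\nabla f(x^*),x-x^*\rangle.$$
Then $\Phi-\Phi(x^*)=h+\psi$. Both functions vanish at $x^*$, $\psi\ge0$ everywhere, and $h\ge0$ on $Q$. If $x^k\in Q$, then $T^k=\mathrm{prox}_{a_k\psi}(z^k-a_k\nabla h(x^k)-\omega_k)$.

For $y\in B_{2R}(x^*)$, the point $y-\nabla h(y)/L$ lies in $Q$. Smoothness and $h\ge0$ therefore give
$$\|\nabla h(y)\|^2\le2Lh(y).\tag{16}$$

**Weights.** Let $\eta_k=\sqrt{A_k/\gamma}\ge1$. Then $a_k=\gamma\eta_k\le A_k$, $La_k^2\le\delta^2A_k$ and $\eta_{k+1}^2=\eta_k^2+w_k\eta_k$. Hence $\eta_k\le\eta_{k+1}\le\eta_k+\frac12$, and $\eta_{k+1}\ge\eta_k+\frac13$ whenever $w_k=1$. In particular $a_k\le\gamma K\le\gamma_\sigma$ for $k<K$, so Lemma A.2 applies. We work on $E$.

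**Induction.** Let $V_k=2A_kh(y^k)+\|z^k-x^*\|^2$, so that $V_0\le(1+\delta^2)R^2$. We prove by induction that $V_k\le\frac54R^2$ and $y^k\in B_{2R}(x^*)$, together with
$$V_{k+1}\le V_k-\mathbf 1_{\{k\text{ regular}\}}\,w_k\Big(2a_k\psi(T^k)+\frac{D_k^2}2\Big)+e_k(x^*).\tag{17}$$
Assume the first two claims up to index $k$. For $l\le k$ we then have $\|z^l-x^*\|\le1.12R$ and $x^l\in B_{2R}(x^*)$. By (16),
$$a_l\|\nabla h(y^l)\|\le\delta\sqrt{V_l}\le2\delta R,\qquad a_l\|\nabla h(x^l)\|\le2\delta R+\delta^2\|z^l-y^l\|\le r.\tag{18}$$

At a regular iteration, nonexpansiveness gives $\|T^l-x^*\|\le1.12R+2r\le1.2R$. At an outlier, clipping gives $w_l\|T^l-x^*\|\le1.2Rw_l+r$. Moreover,
$$A_{k+1}y^{k+1}=\gamma x^0+\sum_{l\le k}w_la_lT^l,\qquad A_{k+1}=\gamma+\sum_{l\le k}w_la_l.\tag{19}$$
Since $a_l\le A_{k+1}$, it follows that $\|y^{k+1}-x^*\|\le1.2R+3\Lambda r\le2R$. To prove (17), we drop the index $k$ and write $+$ for $k+1$.

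**Regular iterations.** Let $\tilde y=(Ay+aT)/(A+a)\in B_{2R}(x^*)$. Smoothness and convexity of $h$ at $x$ give
$$(A+a)h(\tilde y)\le Ah(y)+a\langle\nabla h(x),T-x^*\rangle+\frac{\delta^2}2D^2.$$
Put $\tilde V=2(A+a)h(\tilde y)+\|T-x^*\|^2$. Using (9) for $\psi$ with $u=x^*$, and $2\|\omega\|D\le\frac14D^2+4r^2q$, we obtain
$$\tilde V\le V-2a\psi(T)-\frac{D^2}2-2\langle\omega,z-x^*\rangle+4r^2q.$$
We have $A^+=(1-w)A+w(A+a)$ and $A^+y^+=(1-w)Ay+w(A+a)\tilde y$. By convexity, $V^+\le(1-w)V+w\tilde V$. Since $|D-\bar D|\le\|\omega\|$, Lemma A.3(a) gives (17).

**Outliers.** Here $y^+-y=wa(T-y)/A^+$ and $w\|T-y\|\le r+\|z-y\|\le4R$. Convexity gives $h(y)\le2R\|\nabla h(y)\|$. By smoothness and (18),
$$2A^+h(y^+)-2Ah(y)\le2ah(y)+8Ra\|\nabla h(y)\|+16\delta^2R^2\le30\delta R^2=rR.$$
Lemma A.3(b) now gives (17).

Summing (17) and using Lemma A.3(c), we get $V_{k+1}\le V_0+R^2/8\le\frac54R^2$. This closes the induction.

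**A nearby point.** The same sum gives
$$V_K+\sum_{\rm reg}w_k\Big(2a_k\psi(T^k)+\frac{D_k^2}2\Big)\le\frac54R^2.$$
By Lemma A.3(d), $w_k=1$ at more than $K/2$ iterations. Hence $\eta_K\ge K/6$ and $A_K\ge\gamma K^2/36$.

In the representation (19) of $y^K$, replace $x^0$ and every outlier $T^l$ by $x^*$, and call the resulting point $x'$. Jensen's inequality and the bound on outliers above give
$$h(y^K)+\psi(x')\le\frac{5R^2}{8A_K}\le\frac{23R^2}{\gamma K^2},\qquad\|y^K-x'\|\le\frac{\gamma R+3\Lambda\gamma K(1.2R+r)}{A_K}\le144\rho.\tag{20}$$

**Finishing.** Apply Theorem 2.3 with $\bar x=y^K$, conditionally on the run. Since $\tau L\le1$ and $\tau\bar\sigma\le\rho$, inequality (7) gives $\hat x\in Q$. Inequality (6) is unchanged when $(F,\Psi)$ is replaced by $(\nabla h,\psi)$. Taking $u=x'$ and using smoothness of $h$, we get
$$h(\hat x)+\psi(\hat x)\le h(y^K)+\psi(x')+\langle\nabla h(y^K),x'-y^K\rangle+\frac{2^{15}(144\rho)^2}\tau+\tau\bar\sigma^2.$$
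By (16), the inner product is at most $h(y^K)+\frac L2(144\rho)^2$. Therefore, with probability at least $1-\beta$,
$$\Phi(\hat x)-\Phi(x^*)=O\Big(\frac{R^2}{\gamma K^2}+L\rho^2+\bar\sigma\rho\Big).$$
Together with $1/\delta=O(\Lambda)$ and (10), this proves the first claim.

**Strongly convex case.** Use $R_j$ and $\beta_j$ as in Theorem 2.2, with the present value of $J$, and let $\Lambda_j=\ln(8/\beta_j)$. In stages $j<J$, omit the finishing procedure and restart from $y^K$. Since $h(y)\ge\frac\mu2\|y-x^*\|^2$, inequality (20) shows that the distance bound is halved once $\gamma K^2\ge184/\mu$. For this it suffices to take
$$K=O\Big(\Lambda_j\sqrt{L/\mu}+\Lambda_j^2+\Lambda_j\big(\bar\sigma/(\mu R_j)\big)^{\alpha'}\Big).$$
In the last stage $\varepsilon/4<\mu R_J^2\le\varepsilon$, so by the first claim a number of calls of the same order gives objective error $\varepsilon$. The union bound and the summation over stages are as in the proof of Theorem 2.2. ∎
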